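# Training Windows for Polynomial AlgoFormers: A Tower Bound of Exact Height

Claude

*Autonomous unpublished manuscript*

## Abstract

An AlgoFormer (Gao et al., 2025) is trained on a window of consecutive loop iterations and then run for many more. We ask how long the window must be for zero loss on it to guarantee zero loss afterwards. With ReLU layers no length suffices, so we study polynomial loops, such as linear attention with square activations, in exact real arithmetic. Suppose that the loop updates $m$ numbers and that the loop and readout have degree at most $\delta\ge2$. We prove that a window of length $\delta^{12}$ exponentiated $\lfloor (m-1)/2\rfloor$ times always suffices. The best general bound that we know of was Ackermannian. For $\delta\ge 2m$ we construct polynomial loops that require a tower of the same height, and for each fixed $\delta\ge7$ the height is at least $m/2-O(\sqrt m)$. The construction fits inside a transformer. On four tokens, eight additional updated numbers let a model reproduce any given polynomial AlgoFormer for more than $10^{116}$ loops and disagree with it at every later loop. We also bound the memory needed to flatten a nested polynomial loop.

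## 1 Introduction

Looped transformers apply one block of layers repeatedly, which gives them the form of an iterative algorithm (Giannou et al., 2023; Yang et al., 2024). The AlgoFormer of Gao et al. (2025) places such a loop between a pre-transformer and a post-transformer, and can emulate gradient descent and Newton's method. Following Yang et al. (2024), it is trained by averaging the loss over the iterations from $T-\Delta T$ to $T$. Gao et al. state that this objective makes the loop follow an iterative algorithm beyond the training horizon. In their experiments, long runs become more stable as $\Delta T$ grows from 5 to 15. They give no bound on the length that would justify the statement.

Several works study how looped models behave as their depth changes. Gatmiry et al. (2024) examine robustness and monotonicity of the loss in linear regression. Labovich (2026) studies the stability of looped architectures, and Yang et al. (2026) relate the number of training loops to extrapolation on graph tasks. The worst-case question has a longer history in algebraic dynamics. Novikov and Yakovenko (1999) ask how long an orbit of a polynomial map can stay on a hypersurface before leaving it, which they call the discrete Risler problem. For dimension-preserving maps they obtain a tower with one exponential per variable. For arbitrary maps, the best bound that we know of is Ackermannian (Benedikt et al., 2017). The associated decision problem is zeroness of polynomial recursive sequences (Cadilhac et al., 2020; Clemente et al., 2023).

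In this paper, we determine the height of the tower for arbitrary polynomial maps: each exponential costs exactly two variables. The upper bound removes the dimension-preserving hypothesis and halves the known height. The lower bound is a clock with two real variables per level, which we place in a transformer with one level per token. Together they show how far the guarantee attributed to the training window can be taken. We then apply both bounds to nested loops, and extend the example to softmax attention with gated activations.

## 2 Motivation and Problem Setting

In this section, we define the models and explain which form of guarantee is possible.

### 2.1 Preliminaries

A transformer layer maps a token matrix $X\in\mathbb R^{D\times n}$ to $\mathrm{TF}(X)$, where

$$
\begin{aligned}
\mathrm{Attn}(X)&=X+\sum_i W_V^{(i)}X\cdot\rho\big(X^\top W_K^{(i)\top}W_Q^{(i)}X\big),\\
\mathrm{TF}(X)&=\mathrm{Attn}(X)+W_2\,\phi\big(W_1\mathrm{Attn}(X)+b_1\big)+b_2 .
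\end{aligned}\tag{1}
$$

Attention may be full (encoder) or causally masked (decoder). Gao et al. take $\rho$ to be the softmax and $\phi$ to be the ReLU. We call a layer *polynomial* if $\rho$ is the identity on unmasked entries and $\phi(z)=z^2$. Such a layer has degree at most 6. It performs exactly the operations that their constructions approximate, since they linearize the softmax and use the feed-forward network for multiplication.

We write $E_0(x)=x$ and $E_{k+1}(x)=2^{E_k(x)}$, and we let $\log^*N$ be the least $k$ with $E_k(1)\ge N$. All arithmetic is exact.

### 2.2 Memory and Degree of a Loop

Given a prompt $P$ with positional embeddings, an AlgoFormer computes

$$X_0=\mathrm{TF}_{\rm pre}(P),\qquad X_{t+1}=\mathrm{TF}_{\rm loop}(X_t).$$

Its prediction $Y_t(P)$ is a linear functional of the last token of $\mathrm{TF}_{\rm post}(X_t)$. Vector outputs can be treated one coordinate at a time.

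The AlgoFormer is *polynomial of degree at most $\delta$* if its looped and post-transformers consist of polynomial layers and each has degree at most $\delta$. The pre-transformer is unrestricted. The AlgoFormer has *memory at most $m$* if, for every prompt, at most $m$ entries of $X_t$ vary with $t$. Read-only data and scratch entries that are cleared within each loop do not count.

### 2.3 The Training Window

Let $y$ be the target and $T_0=T-\Delta T\ge0$. Up to normalization, the training objective is

$$\mathcal L=\mathbb E_{(P,y)}\sum_{t=T_0}^{T}\big(Y_t(P)-y\big)^2. \tag{2}$$

Two elementary examples limit what this objective can guarantee.

* **ReLU layers defeat every window.** Add a row with $z_0=0$ and $z_{t+1}=z_t+1/T$, and add $\mathrm{ReLU}(z_t-1)$ to the prediction. This changes nothing up to time $T$, and causes an unbounded change afterwards.
* **Small loss is not enough, even for linear updates.** Add a row with $z_0=2^{-T}\epsilon$ and $z_{t+1}=2z_t$, and add $z_t$ to the prediction. The change is at most $\epsilon$ on the window and is again unbounded.

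We therefore consider polynomial loops with zero loss. Define $\mathsf W(m,\delta)$ as the least $w$ such that

$$h(x)=h(F(x))=\dots=h(F^{w-1}(x))=0\quad\Longrightarrow\quad h(F^t(x))=0\ \text{ for all }t\ge0$$

for every $x\in\mathbb R^m$ and all polynomial maps $F:\mathbb R^m\to\mathbb R^m$ and $h:\mathbb R^m\to\mathbb R$ of degree at most $\delta$. This function is nondecreasing in both arguments.

## 3 Length of the Training Window

In this section, we bound $\mathsf W$ from both sides and then realize the lower bound in a transformer.

### 3.1 A Window That Always Suffices

**Theorem 3.1.** *Let $m\ge1$, $\delta\ge2$ and $k=\lfloor (m-1)/2\rfloor$. Then*

$$\mathsf W(m,\delta)\le E_k(\delta^{12}).$$

*In particular, suppose that a polynomial AlgoFormer of memory at most $m$ and degree at most $\delta$ has $\mathcal L=0$ with $\Delta T+1\ge E_k(\delta^{12})$. Then almost surely $Y_t(P)=y$ for all $t\ge T_0$.*

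**Remarks.** See Appendix A.1 for the proof. It confines the orbit to varieties of decreasing dimension, while tracking their degree and the time between visits separately. Intersecting a variety with its preimages at return times is an idea from the dynamical Mordell–Lang problem (Bell et al., 2015). Unlike Novikov and Yakovenko (1999), we allow the map to collapse dimensions, as a loop does when it overwrites a row.

The theorem also certifies faithfulness to an algorithm whose own loss is nonzero. Take a polynomial iteration with $m'$ variables and degree at most $\delta$, such as gradient descent or the Newton iteration for linear regression. Run it alongside the model, and let $h$ be the difference of the two predictions. Agreement on $\mathsf W(m+m',\delta)$ consecutive loops then implies agreement forever.

For rational coefficients and a rational initial point, evaluating the first $E_k(\delta^{12})$ terms decides whether $h(F^t(x))$ vanishes identically. The bit length of the $t$-th term is at most exponential in a polynomial of $t$ and the input length. Thus zeroness of polynomial recursive sequences is decidable in time $E_{k+O(1)}(\text{input length})$, and is primitive recursive. When an input word chooses among several polynomial maps, the corresponding problem is Ackermann-hard (Benedikt et al., 2017).

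### 3.2 A Lower Bound of the Same Height

**Theorem 3.2.**

1. *Let $m\ge1$ and $k=\lfloor (m-1)/2\rfloor$. For $\delta\ge\max\{2,4k+1\}$,*
$$\mathsf W(m,\delta)\ge E_k(\delta-4k+1).$$
2. *For every $k\ge1$,*
$$\mathsf W\big(2k+2\lceil\sqrt k\rceil+2,\ 7\big)\ge E_k(2).$$

**Remarks.** See Appendix A.2 for the proof. For each fixed $m$ and growing $\delta$, Theorems 3.1 and 3.2 give

$$\mathsf W(m,\delta)=E_{\lfloor (m-1)/2\rfloor}\big(\delta^{\Theta(1)}\big).$$

For each fixed $\delta\ge7$, they give $\log^*\mathsf W(m,\delta)=m/2+O(\sqrt m)$.

The construction turns a pulse of period $N$ into a pulse of period $N(2^N-1)$ by combining a rotation with repeated angle doubling. We recall this mechanism, and tower-type examples with more variables per level, from Novikov and Yakovenko (1999). We do not claim tower growth itself as new. Our contribution is a level with only two real variables, which is the minimum allowed by Theorem 3.1.

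### 3.3 Realization in a Transformer

Define $\tau_0=2$ and $\tau_{j+1}=\tau_j(2^{\tau_j}-1)$, so that $\tau_j\ge E_j(2)$.

**Theorem 3.3.** *Let $Y_t$ be the predictions of any polynomial AlgoFormer on $n\ge2$ tokens, with full or causal attention. There is a polynomial AlgoFormer with the same mask whose predictions satisfy, for every prompt,*

$$
Y'_t(P)=\begin{cases}Y_t(P),&t<\tau_{n-1},\\ Y_t(P)+1,&t\ge\tau_{n-1}.\end{cases}
$$

*It adds one head per layer, $n+O(1)$ rows, $O(\log n)$ layers in the loop, and $2n$ to the memory. The added weights are bounded by an absolute constant, and the added entries of every $X_t$ lie in $[-2,2]$. If the added memory is $3n$ instead, then $O(1)$ added layers suffice.*

**Remarks.** See Appendix A.3 for the proof. No loss computed from predictions before loop $\tau_{n-1}$ distinguishes the two models. We have $\tau_1=6$, $\tau_2=378$ and $\tau_3>10^{116}$, so four tokens already exceed any feasible window.

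If the original model has memory zero and bounded depth, the new one has memory $2n$ and degree $n^{O(1)}$. Theorem 3.1 then gives a sufficient window of length $E_{n-1}(n^{O(1)})$, whereas the example lasts at least $E_{n-1}(2)$ loops. The heights therefore also match within the class of transformers.

Growth with $n$ cannot occur for unmasked linear attention without feed-forward layers. Such a layer has the form $X\mapsto M(G)X$, where $G=XX^\top$ and $M$ is affine. Hence $G$ and the last token form a closed polynomial system. If the looped and post-transformers each have at most $\ell$ such layers, a window of length $\mathsf W(D(D+3)/2,3^\ell)$ suffices for every $n$.

## 4 Extensions and Further Analysis

In this section, we treat two variants of the architecture: nested loops, and softmax attention with smooth activations.

### 4.1 Nested Loops

Gao et al. (2025) suggest nesting loops to increase expressiveness. This leads to the following question.

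*How much memory does a single polynomial loop need in order to reproduce a nested loop step by step?*

For polynomial maps $A,B:\mathbb R^r\to\mathbb R^r$ and $N\ge2$, the *nested schedule* applies $B$ at steps $N,2N,\dots$ and applies $A$ at all other steps.

**Theorem 4.1.**

1. *There is a single polynomial map whose first $r$ coordinates follow the nested schedule from every initial state. It uses $2\log^*N+1$ additional variables with fixed initial values, and has degree at most $\max\{\deg A,\deg B\}+O(\log^*N)$.*
2. *Let $A(x)=x$ and $B(x)=x+1$. Suppose that a polynomial map and readout of degree at most $\delta$, where $\delta\ge2$, reproduce this schedule from $x=0$. Then the map has at least $2\big(\log^*N-\log^*(\delta^{12})\big)+1$ variables.*

**Remarks.** See Appendix A.4 for the proof. No single polynomial loop of bounded memory and degree can reproduce all inner loop counts, even if its weights depend on $N$. Nesting is therefore a real gain. The gain is small, however: at the degree allowed in part 1, the worst-case cost of removing the nesting is $(2+o(1))\log^*N$ variables.

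### 4.2 Softmax Attention with Smooth Activations

A *gated* feed-forward layer uses the hidden units $\phi(W_1X+b_1)\odot(W_3X+b_3)$, where $\phi$ is GELU or SiLU.

**Theorem 4.2.**

1. *Theorem 3.3 also holds for AlgoFormers with softmax attention and gated feed-forward layers, with two added heads and added weights of size $O(\log n)$.*
2. *Fix a number of tokens, an architecture with softmax attention and real-analytic activations, and a bound on the weights, the target and the entries of $X_{T_0}$. Then some finite window length makes $\mathcal L=0$ imply that almost surely $Y_t(P)=y$ for all $t\ge T_0$.*

**Remarks.** See Appendix A.5 for the proof. Part 2 is a direct application of a theorem of Frisch (1967) and gives no explicit length. Part 1 shows that, with gated layers, this length grows at least as a tower in the number of tokens.

## 5 Conclusion and Discussion

For polynomial loops, zero loss on a sufficiently long window does guarantee correctness at all later iterations. In the worst case, the required length gains one exponential for every two updated numbers. The stability that Gao et al. observe with short windows must therefore come from something beyond a small value of the objective, such as the solutions that training prefers.

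The results have three limitations.

First, the examples use exact arithmetic and irrational positional embeddings, and they are sensitive to perturbation. We do not claim that training finds them, and we do not know the optimal window when all constants are rational.

Second, the height is exact only when the degree is at least linear in the memory. For fixed $\delta\ge7$ an additive gap of $O(\sqrt m)$ remains, and we have not determined the leading constant for $2\le\delta\le6$.

Third, we have no effective upper bound for softmax attention with smooth activations.

## A Technical Proofs

**Notation.** A variety is a Zariski-closed subset of $\mathbb C^m$. Its degree is the sum of the degrees of its irreducible components. We write $\mathbf 1[\cdot]$ for an indicator. We use two standard facts (Heintz, 1983).

* **(F1)** Let $Z$ be an irreducible variety, and let $Q$ be a polynomial that does not vanish identically on $Z$. Then $Z\cap\{Q=0\}$ has degree at most $\deg Z\cdot\deg Q$, and all its components have dimension less than $\dim Z$.
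* **(F2)** A nonempty variety of degree at most $\Delta$ is the common zero set of polynomials of degree at most $\Delta$.

### A.1 Proof for Theorem 3.1

Fix $F$ and $h$ of degree at most $\delta$, and an orbit $x_t=F^t(x_0)$ such that

$$h(x_t)=0\quad(0\le t<L),\qquad h(x_L)\ne0. \tag{3}$$

We must bound $L$. A *$(d,\Delta,g)$-trap* is a finite family $\mathcal Z$ of nonempty irreducible varieties with three properties:

* every member has dimension at most $d$;
* the degrees of the members sum to at most $\Delta$;
* every set of $g$ consecutive integers in $[0,L)$ contains a time $t$ with $x_t\in\bigcup\mathcal Z$.

**Lemma A.1.** *If there is a $(d,\Delta,g)$-trap, then there is a $\big(d-1,\ 2\Delta^2\delta^g,\ (\Delta+1)g\big)$-trap.*

*Proof.* Let $\mathcal Z$ be the given trap and let $V=\bigcup\mathcal Z$. If $\mathcal Z$ is empty, then $L<g$ and the empty family works again. Assume that it is nonempty.

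For $Z\in\mathcal Z$ and $1\le a\le g$, call the pair $(Z,a)$ *safe* if

$$h\circ F^b\equiv0\text{ on }Z\text{ for }0\le b<a,\qquad\text{and}\qquad F^a(Z)\subseteq V .$$

For each unsafe pair, we choose a polynomial $Q_{Z,a}$ that does not vanish identically on $Z$. If the first condition fails at $b$, take $Q_{Z,a}=h\circ F^b$. Otherwise, (F2) gives a polynomial $Q$ of degree at most $\Delta$ that vanishes on $V$ but not on all of $F^a(Z)$, and we take $Q_{Z,a}=Q\circ F^a$. In both cases $\deg Q_{Z,a}\le\Delta\delta^a$. Moreover, by (3),

$$t+a<L\ \text{ and }\ x_{t+a}\in V\quad\Longrightarrow\quad Q_{Z,a}(x_t)=0. \tag{4}$$

Let $\mathcal Z'$ consist of the irreducible components of $Z\cap\{Q_{Z,a}=0\}$ over all unsafe pairs. By (F1), its members have dimension at most $d-1$, and their degrees sum to at most

$$\sum_{Z\in\mathcal Z}\sum_{a=1}^g\deg Z\cdot\Delta\delta^a\le2\Delta^2\delta^g .$$

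It remains to check the third property. Let $J\subseteq[0,L)$ consist of $(\Delta+1)g$ consecutive integers. Applying the third property of $\mathcal Z$ repeatedly gives times $t_0<\dots<t_\Delta$ in $J$ with $x_{t_i}\in V$ and $a_i:=t_{i+1}-t_i\le g$. Suppose that none of the points $x_{t_i}$ lies in $\bigcup\mathcal Z'$.

Choose $Z_0\in\mathcal Z$ containing $x_{t_0}$. Suppose that $Z_i\ni x_{t_i}$ has been chosen, with $i<\Delta$. The pair $(Z_i,a_i)$ is safe, since otherwise (4) would put $x_{t_i}$ in $\bigcup\mathcal Z'$. Hence $Z_i$ is covered by the finitely many closed sets $(F^{a_i})^{-1}(Z)$ with $Z\in\mathcal Z$. Since $Z_i$ is irreducible, there is $Z_{i+1}\in\mathcal Z$ with $F^{a_i}(Z_i)\subseteq Z_{i+1}$. This member contains $x_{t_{i+1}}$, so the choice can be continued.

The family $\mathcal Z$ has at most $\Delta$ members, so $Z_i=Z_j$ for some $i<j\le\Delta$. Put $q=t_j-t_i$. Composing the safe steps gives $F^q(Z_i)\subseteq Z_i$, and $h\circ F^b\equiv0$ on $Z_i$ for $0\le b<q$. Thus $h(x_t)=0$ for every $t\ge t_i$, which contradicts (3). ∎

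**Proof for Theorem 3.1.** By (3), $h$ is not the zero polynomial. The components of $\{h=0\}$ therefore form an $(m-1,\delta,1)$-trap. Define

$$g_1=1,\qquad\Delta_1=\delta,\qquad g_{j+1}=(\Delta_j+1)g_j,\qquad\Delta_{j+1}=2\Delta_j^2\delta^{g_j}.$$

Lemma A.1 gives an $(m-j,\Delta_j,g_j)$-trap for $1\le j\le m+1$. The last trap has negative dimension and is empty, so $L<g_{m+1}$. Since $m\le2k+2$, we obtain

$$\mathsf W(m,\delta)\le g_{m+1}\le g_{2k+3}.$$

We now show that two steps of the recursion cost one exponential. First,

$$51\le g_3=(2\delta^3+1)(\delta+1)\le\delta^6 .$$

Let $j\ge3$ and $g=g_j\ge51$. The recursion gives $\delta\le\Delta_{j-1}<g$ and $g_{j-1}\le g/3$. Hence

$$\Delta_j\le2g^{2+g/3}\le g^{g/2},\qquad \Delta_{j+1}\le2g^{2g},\qquad g_{j+2}=(\Delta_{j+1}+1)(\Delta_j+1)g\le g^{3g}.$$

Since $6\log_2g\le g$, it follows that $g_{j+2}^2\le2^{g_j^2}$. By induction,

$$g_{2k+3}^2\le E_k(g_3^2)\le E_k(\delta^{12}).$$

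Finally, if $\mathcal L=0$, then almost every pair $(P,y)$ satisfies $Y_t(P)=y$ throughout the window. Fix such a pair. Substitute the constant entries of $X_t$ into the loop and the readout. This gives a map $F$ on the varying entries and a polynomial $h$ equal to the prediction minus $y$, both of degree at most $\delta$. Apply the bound on $\mathsf W$ to the orbit starting at time $T_0$. ∎

### A.2 Proof for Theorem 3.2

For an integer $N\ge2$, put $M=2^N-1$, $\alpha=2\pi/M$ and $\eta=2^{-N}$. Define the following polynomials in two real variables $(c,s)$:

$$
\begin{aligned}
&\hat c=2c^2-1, &&\hat s=2cs,\\
&e=\frac{\hat c^{\,2}+(\hat s-\eta)^2-1}{(1-\eta)^2}, &&\sigma=\hat s-\eta-(1-\eta)e,\\
&c^*=\hat c\cos\alpha-\sigma\sin\alpha,\qquad &&s^*=\hat c\sin\alpha+\sigma\cos\alpha+\eta .
\end{aligned}
$$

All of them have degree at most 4. A *level with parameter $N$* receives an input $p$, outputs $p\,e(c,s)$, and updates its state by

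$$(c,s)\leftarrow(1-p)(\hat c,\hat s)+p\,(c^*,s^*). \tag{5}$$

Angle doubling is linear in $s$. The offset $\eta$ therefore lets $s$ store a sine and accumulate a product at the same time.

**Lemma A.2.** *Start a level at $(\cos\alpha,\sin\alpha+\eta)$, and let its input at time $t\ge0$ be $\mathbf 1[N\mid t+1]$. Then its output at time $t$ is $\mathbf 1[NM\mid t+1]$. Its state is $NM$-periodic and stays in $[-2,2]^2$.*

*Proof.* We show by induction on $j\ge1$ that the state at time $(j-1)N$ is $(\cos\theta,\sin\theta+\eta)$, where $\theta=j\alpha$. From such a state, $i$ applications of $(c,s)\mapsto(\hat c,\hat s)$ give

$$\big(\cos2^i\theta,\ U_i(\sin\theta+\eta)\big),\qquad U_i=\prod_{l=0}^{i-1}2\cos2^l\theta .$$

We have $U_i\sin\theta=\sin2^i\theta$ and $|U_i|\le2^i$. Thus these points lie in $[-2,2]^2$ for $i\le N$.

The input is zero for the next $N-1$ steps, and so is the output. At time $jN-1$ the input is one, and $(\hat c,\hat s)$ is the displayed point with $i=N$. Since $2^N\theta=\theta+2\pi j$, there are two cases.

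* If $M\nmid j$, then $\sin\theta\ne0$ because $M$ is odd. Hence $U_N=1$ and $(\hat c,\hat s)=(\cos\theta,\sin\theta+\eta)$. This gives $e=0$ and $\sigma=\sin\theta$.
* If $M\mid j$, then $U_N=2^N$ and $(\hat c,\hat s)=(1,1)$. This gives $e=1$ and $\sigma=0=\sin\theta$.

In both cases the next state is $(\cos(\theta+\alpha),\sin(\theta+\alpha)+\eta)$, which completes the induction. The output at time $jN-1$ is $\mathbf 1[M\mid j]$, and the initial state recurs at time $NM$. ∎

**The clock.** Fix $N_0\ge2$ and set $N_j=N_{j-1}(2^{N_{j-1}}-1)$. Then $N_j\ge E_j(N_0)$.

Let one variable $a$ cycle through $0,1,\dots,N_0-1$, starting at $0$. By Lagrange interpolation, both its update and $p_0=\mathbf 1[a=N_0-1]$ are given by polynomials of degree at most $N_0-1$. For $1\le j\le k$, attach a level $(c_j,s_j)$ with parameter $N_{j-1}$ and input $p_{j-1}$. Its output is $p_j=p_{j-1}e_j$, where $e_j$ is its polynomial $e$. By Lemma A.2,

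$$p_j(t)=\mathbf 1[N_j\mid t+1]. \tag{6}$$

The $p_j$ are polynomials in the state and need no variables of their own. The clock thus has $2k+1$ variables, and its update and $p_k$ have degree at most $N_0-1+4k$.

**The delayed clock.** The clock is periodic, so its orbit extends to all $t\in\mathbb Z$. In the delayed clock, level $j$ holds $(c_j,s_j)(t-j)$ at time $t$. We also store the registers

$$r_j(t)=p_j(t-j-1)=\mathbf 1[N_j\mid t-j],\qquad0\le j\le k .$$

Level $j$ is updated by (5) with input $r_{j-1}$. The registers are updated by $r_0\leftarrow p_0$ and $r_j\leftarrow r_{j-1}e_j$. If we start at time $k+1$, then after $t$ steps the register $r_k$ equals $\mathbf 1[N_k\mid t+1]$.

**Proof for Theorem 3.2.** For part 1, take the clock with $N_0=\delta-4k+1\ge2$, and let $h=p_k$. It has $2k+1\le m$ variables and degree at most $\delta$. By (6), $h$ takes $N_k-1$ zero values followed by a one. Hence $\mathsf W(m,\delta)\ge N_k\ge E_k(N_0)$.

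For part 2, take the delayed clock with $q=\lceil\sqrt k\rceil$ and $N_0=q(q+1)>k$. Replace $a$ by two cyclically shifted one-hot vectors of lengths $q$ and $q+1$. By the Chinese remainder theorem, each indicator $\iota_j=\mathbf 1[t\equiv j\bmod N_0]$ is a product of two of their entries.

Since $N_0$ divides $N_j$, the register $r_j$ can be nonzero only when $\iota_j=1$. The residues $0,\dots,k$ are distinct. We may therefore store only $r=\sum_jr_j$ and recover $r_j=r\iota_j$. The update of $r$ is

$$r\leftarrow\iota_{N_0-1}+\sum_{j=1}^k r\,\iota_{j-1}e_j .$$

This system has $2k+2q+2$ variables, and all its updates have degree at most 7. Started at time $k+1$, the polynomial $h=r\iota_k$ takes $N_k-1$ zero values followed by a one. Since $N_k\ge E_k(2)$, the claim follows. ∎

### A.3 Proof for Theorem 3.3

Number the tokens $0,\dots,k$, where $k=n-1$. We use the clock with $N_0=2$, for which $a\leftarrow1-a$, $p_0=a$ and $N_j=\tau_j$.

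**Embedding.** We append the following rows, initialized by the positional embedding:

* $n$ read-only rows holding the one-hot position;
* four read-only rows holding, in token $j\ge1$, the constants $\eta$, $(1-\eta)^{-2}$, $\cos\alpha$ and $\sin\alpha$ of level $j$, and zeros in token $0$;
* two state rows holding $(a,0)$ in token $0$ and $(c_j,s_j)$ in token $j\ge1$;
* a flag row $z$ and $O(1)$ scratch rows, all initially zero.

**Token-wise operations.** The identity $4uv=(u+v)^2-(u-v)^2$ lets a feed-forward layer compute products. Taking $v=1$ gives linear terms, so the layer can also overwrite a row. Hence any fixed polynomial formula in the entries of a token takes $O(1)$ layers and scratch rows, with bounded weights. The formula may use the indicator of any set of positions, since this is a sum of one-hot rows.

**Shifts.** For $b\ge1$, let $\Sigma_b$ be the matrix with entries $(\Sigma_b)_{ij}=\mathbf 1[i=\max\{j-b,0\}]$. The one-hot rows realize $\Sigma_b$ as a score matrix with weights in $\{0,1\}$. One linear head therefore copies an entry of token $j-b$ into a scratch row of token $j$, for all $j\ge b$. This works with or without the causal mask.

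**The loop.** One iteration consists of four stages.

1. Write $u_0=a$ in token $0$, and $u_j=e_j$ in each token $j\ge1$.
2. For $b=1,2,4,\dots$ with $b<n$, simultaneously replace $u_j$ by $u_ju_{j-b}$ for all $j\ge b$. This is the standard parallel prefix computation, and it ends with $u_j=a\,e_1\cdots e_j=p_j$.
3. Shift by one position, so that token $j\ge1$ receives $p_{j-1}$. Apply (5) in these tokens, and apply $a\leftarrow1-a$ in token $0$.
4. In the last token, set $z\leftarrow z+(1-z)p_k$. Clear all scratch rows.

These stages take $O(\log n)$ layers. By (6), the flag in the last token equals $\mathbf 1[t\ge\tau_k]$ after $t$ iterations. The entries that vary with $t$ are $a$, the $2k$ level variables and this flag, which makes $2n$ in total. All added entries of $X_t$ lie in $[-2,2]$, by Lemma A.2 and the bound $(1-\eta)^{-2}\le16/9$.

Run this block in parallel with the given loop, using separate rows, heads and hidden units. Pad the shorter block with identity layers. The pre- and post-transformers leave the added rows unchanged, and the readout adds the flag. The resulting predictions are $Y'_t$.

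For the constant-depth version, use the delayed clock started at time $k+1$, and store $r_j$ in token $j$. An iteration then needs one shift and $O(1)$ token-wise layers. The flag is driven by $r_k$ and switches at the same time. The $n$ registers raise the added memory to $3n$. ∎

### A.4 Proof for Theorem 4.1

For part 1, take the clock with $N_0=2$ and $k=\log^*N$ levels, so that $N_k\ge N$. Write $C$ for its update, $p=p_k$ for its output, and $\xi_*$ for its state at time $N_k-N$. Starting from $\xi=\xi_*$, iterate

$$x\leftarrow(1-p(\xi))A(x)+p(\xi)B(x),\qquad \xi\leftarrow(1-p(\xi))C(\xi)+p(\xi)\xi_* .$$

By (6), $p$ is zero during the first $N-1$ steps and one during step $N$, which resets $\xi$ to $\xi_*$. Hence $x$ follows the nested schedule. There are $2k+1$ additional variables, and both $C$ and $p$ have degree at most $4k+1$.

For part 2, the readout after $t$ steps is $\lfloor t/N\rfloor$. It takes $N$ zero values followed by a one. If the map has $m$ variables and $k=\lfloor(m-1)/2\rfloor$, then Theorem 3.1 gives

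$$N\le E_k(\delta^{12})\le E_{k+\log^*(\delta^{12})}(1).$$

Thus $k\ge\log^*N-\log^*(\delta^{12})$, and the claim follows from $m\ge2k+1$. ∎

### A.5 Proof for Theorem 4.2

For part 1, it suffices to implement exactly the products and shifts of Appendix A.3. Both GELU and SiLU satisfy $\phi(u)-\phi(-u)=u$. Two gated units therefore compute $\phi(u)v-\phi(-u)v=uv$.

Let $U$ be the matrix whose columns are uniform on the unmasked positions. Both $U$ and $(\Sigma_b+U)/2$ are column-stochastic, and their unmasked entries are at least $1/(2n)$. Taking entrywise logarithms as scores realizes each of them as a softmax head with weights of size $O(\log n)$. Two heads then give the shift, because

$$\Sigma_b=2\cdot\frac{\Sigma_b+U}{2}-U .$$

For part 2, let $K$ be a compact cube containing all admissible triples $(\Theta,X_{T_0},y)$, where $\Theta$ denotes the weights. Let $f_t(\Theta,X,y)$ be the prediction after $t$ further loops from $X$, minus $y$. Each $f_t$ is real-analytic.

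By Frisch (1967), the ring of germs of real-analytic functions along a compact cube is Noetherian. Hence there is $w$ such that every $f_t$ lies in the ideal generated by $f_0,\dots,f_{w-1}$. At any point of $K$ where these $w$ functions vanish, all the $f_t$ vanish. A window of $w$ iterations therefore suffices. ∎
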